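# Which Sets Are Limits of Sums of Convex Subdifferentials?

Claude

*Autonomous unpublished manuscript*

The subdifferential of a sum of lower semicontinuous convex functions on a Banach space consists of weak\* limits of nets of sums of nearby subgradients. We ask which sets appear when the nets are replaced by norm convergent or weak\* convergent sequences. On a separable space, every closed convex subset of the dual is a set of norm limits if and only if the dual is separable, and every closed half-space is one if and only if the space contains no copy of $\ell_1$. On a separable nonreflexive space, the sets of weak\* sequential limits are exactly the domains of weak\* lower semicontinuous convex functions. When the dual is separable, we describe all possible triples formed by the two limiting sets and the subdifferential of the sum.

*Keywords:* Subdifferential, convex function, fuzzy sum rule, biconjugate, quasi-reflexive space

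*2020 Mathematics Subject Classification:* 49J52, 52A41, 46B10, 46B20

## 1. Introduction

After the work of Hiriart-Urruty and Phelps [5], it was shown by Attouch, Baillon and Théra [1], Thibault [17, 18] and Penot [14] that the subdifferential of a sum of convex functions can be recovered from subgradients at nearby points, with no qualification condition. Jules and Lassonde [8] compared these formulas and explained how additional assumptions improve the mode of convergence in the dual space. Our purpose is to find out what the improved formulas compute when those assumptions are absent.

Let $f_1,\dots,f_k$ be lower semicontinuous convex functions on a Banach space $X$, all finite at a point $x$. Call sequences $(x_{i,n},x^*_{i,n})_n\subset\partial f_i$ *admissible* if, for every $i$,

$$
x_{i,n}\to x,\qquad f_i(x_{i,n})\to f_i(x),\qquad \operatorname{diam}(x_{1,n},\dots,x_{k,n})\,\|x^*_{i,n}\|\to0. \tag{1}
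$$

The *strong limiting set* $S$ consists of the norm limits of the sums $x^*_{1,n}+\dots+x^*_{k,n}$ along admissible sequences. The *sequential limiting set* $P$ consists of their weak\* limits. These are the sequential versions of the smallest sets considered in [8, Section 2.2]; the further condition imposed there is automatic for sequences. Writing $W=\partial(f_1+\dots+f_k)(x)$, we have

$$
\sum_{i=1}^k\partial f_i(x)\subset S\subset P\subset W. \tag{2}
$$

Weak\* convergent nets always give $W$ [8, Theorem 4.1]. The equality $S=W$ holds under a decoupling condition, and in particular in reflexive spaces [8, Theorem 4.3 and Corollary 4.4]. Correa, Hantoute and López [3, Theorem 5] proved that, for two functions, the strong formula holds at every point if and only if $(f_1+f_2)^{**}=f_1^{**}+f_2^{**}$ on $X^{**}$. Sufficient conditions for such identities between biconjugates are given in [2, 4, 19].

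These results tell when the sets in (2) agree. We ask instead which sets they can be, a question that does not seem to have been considered. Say that a triple $(S,P,W)$, or a pair $(S,W)$ or $(P,W)$, is *realizable* if it comes from some family and some point. If $W$ is empty, so are the other sets. This case occurs in every space: take the function equal to $-\sqrt t$ at the points $te$ of a ray and to $+\infty$ elsewhere. For pairs and triples we therefore assume $W\ne\emptyset$. Our results are as follows.

- If $X^*$ is separable, the realizable triples are exactly those obtained from a system of linear inequalities with normals in $X^{**}$, by solving it in three natural ways (Theorem 4.1).
- If $X$ is separable, every norm closed convex subset of $X^*$ is a strong limiting set if and only if $X^*$ is separable. Every closed half-space is one if and only if $X$ contains no copy of $\ell_1$ (Theorem 4.3).
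- If $X^*$ is separable, all pairs $S\subset W$ with $S$ bounded, norm closed and convex and $W$ weak\* closed and convex are realizable if and only if $X$ is not quasi-reflexive (Theorem 4.5).
- If $X$ is separable and nonreflexive, a pair $(P,W)$ is realizable if and only if $W$ is weak\* closed and convex, $P\subset W$, and $P$ is the domain of a weak\* lower semicontinuous convex function (Theorem 4.7).

Two functions suffice in all the constructions. Section 2 passes from functions to systems of inequalities, and Section 3 goes in the opposite direction. The theorems are derived in Section 4.

**Notation.** Throughout, $X\neq\{0\}$ is a real Banach space, and $\Gamma(X)$ is the set of proper lower semicontinuous convex functions on $X$. We regard $X$ as a subspace of $X^{**}$ and $X^*$ as a subspace of $X^{***}$, and $\pi:X^{**}\to X^{**}/X$ is the quotient map. The space $X$ is *quasi-reflexive* if $X^{**}/X$ is finite dimensional. Each $\eta\in X^{***}$ decomposes as $\eta=\eta|_X+\xi$, where $\eta|_X\in X^*$ and $\xi$ lies in the annihilator $X^\perp$ of $X$.

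We write $d$ for distance, $\delta_A$ for the indicator function of $A$, and $\mathcal B_1(X)$ for the set of weak\* limits in $X^{**}$ of sequences from $X$. A bar always denotes weak\* closure in a bidual. For $f\in\Gamma(X)$, the biconjugate $f^{**}$ is defined on $X^{**}$. It extends $f$, and its epigraph is $\overline{\operatorname{epi}f}$. The space $X^{**}\times\mathbb R$ carries the norm $\|z\|+|t|$.

## 2. The limiting sets seen from the bidual

### 2.1. Subgradients of the sum of the biconjugates

Both limiting sets are determined by the function $h=f_1^{**}+\dots+f_k^{**}$. Its subdifferential $\partial h(x)$ is a subset of $X^{***}$.

**Proposition 2.1.** *Let $f_1,\dots,f_k\in\Gamma(X)$ be finite at $x$. Then*

$$
S=\partial h(x)\cap X^*,\qquad P\subset\{\,\eta|_X\mid\eta\in\partial h(x)\,\}, \tag{3}
$$

*and the inclusion is an equality if $X$ is separable.*

**Proof.** We may assume that $x=0$ and $f_i(0)=0$ for all $i$.

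(1) Take admissible sequences whose sums $s_n^*$ converge weak\* to $x^*$. The sequence $(s_n^*)$ is bounded by the Banach–Steinhaus theorem. Hence, by (1),

$$
\gamma_n:=\sum_i\big(f_i(x_{i,n})-\langle x^*_{i,n},x_{i,n}\rangle\big)
=\sum_i f_i(x_{i,n})-\langle s_n^*,x_{1,n}\rangle-\sum_i\langle x^*_{i,n},x_{i,n}-x_{1,n}\rangle\longrightarrow0 .
$$

The subgradient inequalities extend to the biconjugates and give $h(z)\ge\langle s_n^*,z\rangle+\gamma_n$ for all $z\in X^{**}$. So every weak\* cluster point $\eta$ of $(s_n^*)$ in $X^{***}$ belongs to $\partial h(0)$, and $\eta|_X=x^*$. If the convergence is in norm, then $\eta=x^*$. This proves both inclusions from left to right.

(2) Let $\eta\in\partial h(0)$, and write $\eta=x^*+\xi$ with $\xi\in X^\perp$. Put $R=\|\xi\|$ and fix a finite dimensional subspace $F$ of $X$. The function

$$
q(z)=R\,d(z,F)-\langle x^*,z\rangle
$$

is convex, Lipschitz and weak\* lower semicontinuous on $X^{**}$. Since $\xi$ vanishes on $F$, we have $h+q\ge0$. For $y=(y_1,\dots,y_k)\in X^k$, set

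$$
G(y)=\sum_i f_i(y_i)+q(y_1),\qquad N(y)=\sum_i\|y_i\|^2,\qquad \Delta(y)=\sum_{i\ge2}\|y_i-y_1\| .
$$

If $(y^n)$ is bounded and $\Delta(y^n)\to0$, then

$$
\liminf_n G(y^n)\ge0. \tag{4}
$$

Indeed, every subsequence has a subnet along which all $k$ components converge weak\* to the same $z\in X^{**}$. Along this subnet, $\liminf G\ge h(z)+q(z)\ge0$.

As $G$ has a continuous affine minorant, $G+N$ is bounded below and has bounded sublevel sets. Apply Ekeland's principle to $\Phi_n=G+N+n\Delta$, starting from the origin. We get a point $y^n$ with $\Phi_n(y^n)\le0$ that minimizes

$$
y\mapsto\Phi_n(y)+n^{-1}\sum_i\|y_i-y_i^n\|.
$$

The sequence $(y^n)$ is bounded and $\Delta(y^n)\to0$. From (4) and $\Phi_n(y^n)\le0$ it follows that $G(y^n)$, $N(y^n)$ and $n\Delta(y^n)$ all tend to $0$. Thus $y_i^n\to0$ and $\sum_i f_i(y_i^n)\to0$. By lower semicontinuity, $f_i(y_i^n)\to0$ for each $i$.

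All terms of the minimized function other than $\sum_i f_i(y_i)$ are continuous. The Moreau–Rockafellar sum rule therefore provides $x^*_{i,n}\in\partial f_i(y_i^n)$, functionals $w^*_{i,n}$ of norm at most $n$, and functionals $u_n^*$ of norm at most $R$ vanishing on $F$, such that

$$
\Big\|x^*_{1,n}-x^*+u_n^*-\sum_{i\ge2}w^*_{i,n}\Big\|\to0,\qquad \|x^*_{i,n}+w^*_{i,n}\|\to0\quad(i\ge2).
$$

Hence $\|x^*_{i,n}\|=O(n)$, while $\operatorname{diam}(y_1^n,\dots,y_k^n)\le\Delta(y^n)=o(1/n)$. So the sequences are admissible, and

$$
\Big\|\sum_i x^*_{i,n}-x^*+u_n^*\Big\|\to0. \tag{5}
$$

If $\eta\in X^*$, then $R=0$, and (5) shows that $\eta\in S$.

If $X$ is separable, carry out the construction for increasing finite dimensional subspaces $F_m$ with dense union. For each $m$, keep one term for which all the errors in (1) and (5) are below $1/m$. The corresponding functionals $u^*$ are bounded by $R$ and vanish on $F_m$, so they tend weak\* to $0$. Hence $x^*\in P$. □

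**Remark 2.2.** The first formula in (3) is essentially a pointwise form of [3, Theorem 5], and the penalization is the usual one for fuzzy multiplier rules; see [10]. Part (1) needs only $\limsup\gamma_n\ge0$, which is the weakest of the five control conditions compared in [8, Proposition 2.3]. All five therefore lead to the same set $S$ and, when $X$ is separable, to the same set $P$.

### 2.2. Systems of linear inequalities

By a *system* we mean a nonempty set $T\subset X^{**}\times\mathbb R$, where $(z,t)$ stands for the inequality $\langle\cdot,z\rangle\le t$. Let $K(T)$ be the cone of finite nonnegative combinations of elements of $T$. We associate three subsets of $X^*$ with $T$:

$$
\begin{aligned}
S(T)&=\{\,x^*\in X^*\mid \langle x^*,z\rangle\le t\ \text{ for all }(z,t)\in T\,\},\\
P(T)&=\{\,\eta|_X\mid \eta\in X^{***},\ \langle\eta,z\rangle\le t\ \text{ for all }(z,t)\in T\,\},\\
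W(T)&=\{\,x^*\in X^*\mid \langle x^*,z\rangle\le t\ \text{ for all }(z,t)\in K(T)\text{ with }z\in X\,\}.
\end{aligned}
$$

Thus one solves the system in $X^*$, or solves it in $X^{***}$ and restricts the solutions, or keeps only its weak\* continuous consequences. Clearly $S(T)\subset P(T)\subset W(T)$. No topological condition is imposed on $T$.

**Proposition 2.3.** *Let $f_1,\dots,f_k\in\Gamma(X)$ be finite at $x$, and let $T$ be the epigraph of $h(x+\cdot)-h(x)$. Then $S=S(T)$ and $W=W(T)$. If $X$ is separable, then also $P=P(T)$.*

**Proof.** The solutions of $T$ in $X^{***}$ form $\partial h(x)$, so the assertions about $S$ and $P$ restate Proposition 2.1. Since $T$ is convex and contains the origin, $K(T)=\mathbb R_+T$. Since $h|_X=\sum_i f_i$, this gives $W=W(T)$. □

When the dual is separable, countably many inequalities carry all the information.

**Proposition 2.4.** *Let $X^*$ be separable. For every system $T$, there is a countable system $T_0\subset K(T)$ with the same three associated sets.*

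**Proof.** For $R\in\mathbb N$, put

$$
P_R(T)=\{\,x^*\in X^*\mid\langle x^*,z\rangle\le t+R\,d(z,X)\ \text{ for all }(z,t)\in K(T)\,\}.
$$

We first check that $P(T)=\bigcup_R P_R(T)$. If $x^*+\xi$ solves $T$, with $\xi\in X^\perp$, then $x^*\in P_R(T)$ for $R\ge\|\xi\|$. Conversely, let $x^*\in P_R(T)$ and define, for $y\in X^{**}$,

$$
p(y)=\inf\{\,R\,d(y-z,X)+t-\langle x^*,z\rangle\mid(z,t)\in K(T)\,\}.
$$

This function is sublinear, and $|p(y)|\le R\,d(y,X)$. By the Hahn–Banach theorem it has a linear minorant $\xi$, which necessarily belongs to $X^\perp$. For $(z,t)\in T$ we have $\langle\xi,z\rangle\le p(z)\le t-\langle x^*,z\rangle$, so $x^*+\xi$ solves $T$.

Each of the sets $S(T)$, $W(T)$ and $P_R(T)$ is an intersection of norm closed sets indexed by elements of $K(T)$. As $X^*$ is a separable metric space, countably many indices suffice in each case. Collect them, together with the origin, in $T_0$. Since $T_0\subset K(T_0)\subset K(T)$, replacing $T$ by $T_0$ changes none of these sets. □

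## 3. Construction of pairs of functions

The next proposition produces two functions whose biconjugates have a prescribed sum. We write $\Lambda$ for the set of nonnegative sequences $(\lambda_j)$ with $\sum_j\lambda_j\le1$.

**Proposition 3.1.** *Let $x_{j,n}\in X$ and $t_j\in\mathbb R$, for $j,n\ge1$, satisfy $\sup_n\|x_{j,n}\|+|t_j|\le2^{-j}$. Let $A$ be the norm closed absolutely convex hull of the $x_{j,n}$, and put*

$$
\Theta_j=\bigcap_m\overline{\operatorname{conv}\{x_{j,n}\mid n\ge m\}},\qquad
Q=\Big\{\sum_j\lambda_j(\theta_j,t_j)\ \Big|\ \lambda\in\Lambda,\ \theta_j\in\Theta_j\Big\},
$$

$$
W_Q=\{\,x^*\in X^*\mid\langle x^*,z\rangle\le t\ \text{ for all }(z,t)\in Q\text{ with }z\in X\,\}.
$$

*Assume that $\mathbb R_+A\ne X$ and $W_Q\ne\emptyset$. Then there is $f\in\Gamma(X)$, finite at $0$, such that $g=\delta_A$ and $h=f^{**}+g^{**}$ satisfy*

$$
\partial h(0)=\{\,\eta\in X^{***}\mid\langle\eta,\theta\rangle\le t_j\ \text{ for all }j\text{ and }\theta\in\Theta_j\,\},\qquad \partial(f+g)(0)=W_Q. \tag{6}
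$$

**Proof.** Choose $e\in X\setminus\mathbb R_+A$. Since $\overline A\cap X=A$ and $\overline A-\overline A=2\overline A$,

$$
s\ge0\ \text{ and }\ se\in\overline A-\overline A\quad\Longrightarrow\quad s=0. \tag{7}
$$

Let $C\subset X\times\mathbb R$ be the norm closed convex hull of the origin and the points $(x_{j,n}+2^{-j-n}e,\,t_j)$. As $C$ is bounded, $C+(\{0\}\times\mathbb R_+)$ is the epigraph of some $f\in\Gamma(X)$, finite at $0$. Moreover,

$$
\operatorname{epi}f^{**}=\overline C+(\{0\}\times\mathbb R_+),\qquad g^{**}=\delta_{\overline A}.
$$

We claim that

$$
\overline C\cap(\overline A\times\mathbb R)=Q. \tag{8}
$$

Let $G_{j,m}$ be the weak\* closed convex hull of $\{(x_{j,n},2^{-j-n})\mid n\ge m\}$ in $X^{**}\times\mathbb R$, and let $G_j=G_{j,1}$. The set $G_j$ is the convex hull of $G_{j,m}$ and finitely many points with positive second coordinate. So $(a,0)\in G_j$ implies $(a,0)\in G_{j,m}$ for all $m$, and hence $a\in\Theta_j$. Conversely, if $a\in\Theta_j$, then for each $m$ there is $s\in[0,2^{-j-m}]$ with $(a,s)\in G_{j,m}$. Letting $m\to\infty$ gives $(a,0)\in G_j$. Thus

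$$
(a,0)\in G_j\iff a\in\Theta_j. \tag{9}
$$

Next, $\overline C$ is the set of all sums

$$
\sum_j\lambda_j(a_j+s_je,\,t_j),\qquad \lambda\in\Lambda,\quad (a_j,s_j)\in G_j. \tag{10}
$$

Indeed, these sums lie in $\overline C$ and form a convex set containing the generators of $C$. That set is weak\* compact: the series converges uniformly, so it defines a weak\* continuous map on the compact space $\Lambda\times\prod_jG_j$.

The first coordinate of (10) is $a+se$, where $a=\sum_j\lambda_ja_j\in\overline A$ and $s=\sum_j\lambda_js_j\ge0$. By (7), it belongs to $\overline A$ if and only if $s=0$, that is, if and only if $s_j=0$ whenever $\lambda_j>0$. Together with (9), this proves (8).

It follows that $\operatorname{epi}h=Q+(\{0\}\times\mathbb R_+)$. The set $Q$ contains the origin, and it contains no point $(0,t)$ with $t<0$ because $W_Q\ne\emptyset$. Hence $h(0)=0$. Both formulas in (6) now follow from the description of $\operatorname{epi}h$ and the equality $h|_X=f+g$. □

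**Remark 3.2.** The underlying phenomenon is classical: in a nonreflexive space, disjoint bounded closed convex sets may be impossible to separate strictly, because their weak\* closures meet. See Klee [9].

To realize a given system, two points need attention. We must check that $\mathbb R_+A\ne X$, and we must prevent infinite combinations of the inequalities from creating new weak\* continuous consequences.

**Proposition 3.3.** *Let $T$ be a countable system contained in $\mathcal B_1(X)\times\mathbb R$, with $W(T)\ne\emptyset$. Then there are $f,g\in\Gamma(X)$, finite at $0$, with $g$ an indicator function, for which $S=S(T)$ and $W=W(T)$ at $0$. If $X$ is separable, then also $P=P(T)$.*

**Proof.** If $X$ is finite dimensional, the three sets associated with $T$ coincide. We take for $f$ their support function and $g=0$, and conclude by (2).

Assume now that $X$ is infinite dimensional. Enumerate $T$ as $v_j=(z_j,t_j)$, $j\ge1$, with repetitions if necessary. Let $L=X\times\mathbb R$, and let $K_n$ be the convex cone generated by $v_1,\dots,v_n$. Hoffman's error bound [6] says that the distance to the solution set of a consistent finite linear system is at most a constant times the residual. Apply it to the system

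$$
\lambda\in\mathbb R_+^n,\qquad \sum_{j\le n}\lambda_j\pi(z_j)=0.
$$

We obtain constants $1\le c_1\le c_2\le\dots$ such that

$$
d(v,K_n\cap L)\le c_n\,d(v,L)\qquad\text{for all }v\in K_n. \tag{11}
$$

Choose $x_{j,n}\in X$ converging weak\* to $z_j$ as $n\to\infty$. Each of these sequences is bounded. Multiplying $v_j$ and $(x_{j,n})_n$ by a positive number affects neither (11) nor the sets associated with $T$. So we may assume that

$$
\sup_n\|x_{j,n}\|+|t_j|\le 2^{-j}/c_j .
$$

In the notation of Proposition 3.1, $\Theta_j=\{z_j\}$.

We show that $W_Q=W(T)$. Every element of $K(T)\cap L$ has a positive multiple in $Q$, so $W_Q\subset W(T)$. Conversely, let $v=\sum_j\lambda_jv_j\in Q\cap L$, and let $v^n\in K_n$ be the $n$th partial sum. Then

$$
d(v^n,L)\le\|v-v^n\|\le2^{-n}/c_n,
$$

and (11) gives $d(v^n,K_n\cap L)\le2^{-n}$. Thus $v$ is a norm limit of elements of $K(T)\cap L$, and the inequality it represents holds on $W(T)$.

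Finally, suppose that $\mathbb R_+A=X$. By Baire's theorem, $A$ is a neighborhood of $0$. Then

$$
x^*\mapsto\big((\langle x^*,x_{j,n}\rangle)_n\big)_j
$$

embeds $X^*$ isomorphically into the $c_0$-sum of copies of the space $c$ of convergent sequences. This sum is isomorphic to $c_0$. Every infinite dimensional closed subspace of $c_0$ contains a copy of $c_0$, and by the Bessaga–Pełczyński theorem a dual space containing $c_0$ contains $\ell_\infty$ [11, Propositions 2.a.2 and 2.e.8]. This contradicts the separability of $c_0$.

Proposition 3.1 therefore applies, and Proposition 2.1 completes the proof. □

## 4. Descriptions of the limiting sets

### 4.1. The three sets together

We begin with the complete list of triples in spaces with separable dual.

**Theorem 4.1.** *Let $X^*$ be separable. A triple $(S,P,W)$ of subsets of $X^*$ with $W\ne\emptyset$ is realizable if and only if*

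$$
(S,P,W)=(S(T),P(T),W(T))
$$

*for some system $T\subset X^{**}\times\mathbb R$. It is then realized by two functions, one of which is an indicator function.*

**Proof.** Necessity is Proposition 2.3. For sufficiency, Proposition 2.4 allows us to take $T$ countable. Bounded subsets of $X^{**}$ are weak\* metrizable, so $\mathcal B_1(X)=X^{**}$ by Goldstine's theorem. Now apply Proposition 3.3. □

**Remark 4.2.** If $X^*$ is separable and $\theta\in X^{**}\setminus X$, the following triples are thus realizable.

| $T$ | $S$ | $P$ | $W$ |
|---|---|---|---|
| $\{(\theta,0),(-\theta,0)\}$ | $\ker\theta$ | $X^*$ | $X^*$ |
| $(\theta+X)\times\{0\}$ | $\{0\}$ | $\{0\}$ | $X^*$ |
| $\{\theta\}\times\mathbb R$ | $\emptyset$ | $\emptyset$ | $X^*$ |

### 4.2. Strong limiting sets

By (3), a strong limiting set is norm closed and convex. Whether anything more can be said depends on the space.

**Theorem 4.3.** (a) *Let $X$ be any Banach space, $\theta\in X^{**}\setminus\{0\}$ and $t\in\mathbb R$. The half-space $\{x^*\mid\langle x^*,\theta\rangle\le t\}$ is a strong limiting set if and only if $\theta\in\mathcal B_1(X)$.*

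(b) *If $X$ is separable, every norm closed half-space of $X^*$ is a strong limiting set if and only if $X$ contains no isomorphic copy of $\ell_1$.*

(c) *If $X$ is separable, every norm closed convex subset of $X^*$ is a strong limiting set if and only if $X^*$ is separable.*

**Proof.** (a) For sufficiency, apply Proposition 3.3 to $T=\{(\theta,t)\}$.

Conversely, let the half-space be the set $S$ of a family $f_1,\dots,f_k$ at $x=0$, where $f_i(0)=0$. By (3), every $z\in\operatorname{dom}h$ is bounded above on $S$, so $\operatorname{dom}h\subset\mathbb R_+\theta$. Since $S\ne X^*$, the domain of $h$ contains a point $z\ne0$. It suffices to prove that $z\in\mathcal B_1(X)$.

We use a standard fact: if $E$ is a convex subset of a Banach space, $\zeta\in\overline E$ and $r>\|\zeta\|$, then $\zeta$ lies in the weak\* closure of $\{y\in E\mid\|y\|<r\}$. To see this, let $V$ be a convex weak\* open neighborhood of $\zeta$, and let $U$ be the set of points of the original space that lie in $V$ and have norm less than $r$. By Goldstine's theorem, $\overline U$ contains a norm ball around $\zeta$. So no nonzero functional separates $U$ from $E$, and the open convex set $U$ must meet $E$.

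Applying this fact to $\operatorname{epi}f_i$, we find bounded convex sets $C_i\subset X$ such that $z\in\overline{C_i}$ and $f_i$ is bounded above on $C_i$. Choose $\phi\in X^*$ with $\langle\phi,z\rangle=1$. The convex set

$$
\{\,(y_2-y_1,\dots,y_k-y_1,\langle\phi,y_1\rangle-1)\mid y_i\in C_i\,\}
$$

has $0$ in its weak closure, hence in its norm closure. So there are $y_{i,n}\in C_i$ with $\|y_{i,n}-y_{1,n}\|\to0$ and $\langle\phi,y_{1,n}\rangle\to1$.

Every weak\* cluster point $z'$ of $(y_{1,n})$ belongs to all the $\overline{C_i}$, and therefore to $\operatorname{dom}h\subset\mathbb R_+z$. Since $\langle\phi,z'\rangle=1$, we have $z'=z$. The bounded sequence $(y_{1,n})$ thus converges weak\* to $z$.

(b) By the Odell–Rosenthal theorem [12], a separable space $X$ satisfies $\mathcal B_1(X)=X^{**}$ if and only if it contains no copy of $\ell_1$. Apply (a).

(c) Let $X^*$ be separable and let $S\subset X^*$ be nonempty, norm closed and convex. If $T$ consists of all inequalities valid on $S$, then $S(T)=S$ by the separation theorem, and Theorem 4.1 applies. The empty set was dealt with in the introduction.

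Suppose now that $X^*$ is not separable. By a theorem of Stegall [16], $X^*$ contains a biorthogonal system of cardinality $\mathfrak c$. Its subsets span $2^{\mathfrak c}$ distinct closed subspaces. On the other hand, the separable space $X\times\mathbb R$ has only $\mathfrak c$ closed subsets. So there are only $\mathfrak c$ choices of a family and a point, and some closed subspace is not a strong limiting set. □

**Remark 4.4.** For $X=c_0$, every closed convex subset of $\ell_1$ is a strong limiting set. For $X=\ell_1$, which is weakly sequentially complete, the only half-spaces of $\ell_\infty$ that occur are the weak\* closed ones. We do not have a complete description of the strong limiting sets when $X^*$ is nonseparable.

### 4.3. The gap in the strong formula

We next ask whether knowing $S$ tells anything about $W$ beyond the inclusion $S\subset W$. Let $b(S)$ be the cone of those $z\in X^{**}$ that are bounded above on $S$.

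**Theorem 4.5.** *Let $X^*$ be separable.*

(a) *Let $S\subset X^*$ be norm closed and convex, and suppose that $\pi(b(S))$ spans an infinite dimensional space. Then $(S,W)$ is realizable for every nonempty weak\* closed convex set $W\supset S$.*

(b) *The pair $(S,W)$ is realizable for every bounded norm closed convex set $S$ and every nonempty weak\* closed convex set $W\supset S$ if and only if $X$ is not quasi-reflexive.*

**Proof.** (a) Choose a sequence of inequalities $(z_j,t_j)$ defining $S$, in which each one is repeated infinitely often. We select inductively inequalities $(z_j',t_j')$, valid on $S$ and of norm at most $1/j$, so that the vectors $\pi(z_j+z_j')$ are linearly independent. At step $j$, take an element of $b(S)$ whose image lies outside the span of $\pi(z_j)$ and the vectors already constructed. Pair it with an upper bound on $S$, and scale the pair down.

The inequalities $(z_j+z_j',t_j+t_j')$ are valid on $S$, and each original inequality is a norm limit of them. So they still define $S$. Let $T$ consist of these inequalities together with all $(z,t)\in X\times\mathbb R$ that are valid on $W$. Then $S(T)=S$.

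By linear independence, a finite nonnegative combination of elements of $T$ has its first coordinate in $X$ only if it involves none of the perturbed inequalities. Hence $W(T)=W$, and Theorem 4.1 applies.

(b) If $S$ is bounded, then $b(S)=X^{**}$. So (a) gives the result when $X$ is not quasi-reflexive.

Suppose that $X^{**}=X\oplus Z$ with $Z$ finite dimensional. Let $M\subset X^*$ be the subspace annihilated by $Z$, and let $S$ be the closed unit ball of $M$. Then

$$
\sup_{x^*\in S}\langle x^*,z\rangle=d(z,Z)\qquad\text{for all }z\in X^{**}. \tag{12}
$$

We show that $(S,X^*)$ is not realizable. Otherwise, $S=S(T)$ and $X^*=W(T)$ for some system $T$. Let $K_0$ be the projection of $K(T)$ onto $X^{**}$. Since $W(T)=X^*$, we have $K_0\cap X=\{0\}$.

We claim that $\pi(K_0)=X^{**}/X$. If not, $\pi(K_0)$ is a proper convex cone in a finite dimensional space, so some nonzero $\xi\in X^\perp$ is nonpositive on $K_0$. Choose $y^*\in X^*$ agreeing with $\xi$ on $Z$. As $\xi\ne0$, we have $y^*\notin M$. Take $\varepsilon>0$ with $\varepsilon\|y^*-\xi\|\le1$. Since $y^*-\xi$ vanishes on $Z$, (12) gives, for every $(z,t)\in T$,

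$$
\langle\varepsilon y^*,z\rangle\le\varepsilon\langle y^*-\xi,z\rangle\le d(z,Z)\le t .
$$

Thus $\varepsilon y^*\in S\subset M$, a contradiction. This proves the claim.

For each $z\in K_0$, the claim provides $z'\in K_0$ with $z+z'\in K_0\cap X=\{0\}$. So $K_0$ is a linear subspace on which $\pi$ is injective, and $\dim K_0=\dim Z<\dim X^*$. Some nonzero element of $X^*$ therefore annihilates $K_0$. The nonempty set $S=S(T)$ is invariant under translation by its multiples, which contradicts boundedness. □

**Remark 4.6.** Part (b) distinguishes $c_0$ from the James space, although in both every closed convex subset of the dual is a strong limiting set. Some assumption on $S$ is needed in (a): if $b(S)\subset X$, then every system defining $S$ lies in $X\times\mathbb R$, and so $W=S$. Quasi-reflexivity is also a dividing line in the theory of weak\* derived sets of subspaces; see Ostrovskii [13].

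### 4.4. Sequential limiting sets

For weak\* convergent sequences, the answer is the same in all separable nonreflexive spaces.

**Theorem 4.7.** *Let $X$ be separable and nonreflexive. A pair $(P,W)$ of subsets of $X^*$ with $W\ne\emptyset$ is realizable if and only if $W$ is weak\* closed and convex, $P\subset W$, and $P=\operatorname{dom}\psi$ for some weak\* lower semicontinuous convex function $\psi:X^*\to\mathbb R\cup\{\infty\}$, possibly identically $+\infty$.*

**Proof.** If the pair is realizable, then by Proposition 2.1 the set $P$ is the domain of the convex function

$$
\psi(x^*)=\inf\{\,\|\eta\|\mid\eta\in\partial h(x),\ \eta|_X=x^*\,\}.
$$

The infimum is attained when finite. So the sublevel sets of $\psi$ are the images, under restriction to $X$, of weak\* compact subsets of $X^{***}$. They are therefore weak\* compact. The other conditions are clear.

Conversely, let $W$ and $\psi$ be as stated. By a theorem of James [7], the nonreflexive space $X$ admits bounded sequences $(y_n)\subset X$ and $(\phi_m)\subset X^*$ with

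$$
\langle\phi_m,y_n\rangle=1\quad(m\le n),\qquad\langle\phi_m,y_n\rangle=0\quad(m>n).
$$

Let $Y$ be the closed span of the $y_{2n}$. The functionals $\phi_{2m-1}-\phi_{2m}$ vanish on $Y$ and are biorthogonal to the $y_{2n-1}$, so $X/Y$ is infinite dimensional. Put

$$
\Theta=\bigcap_m\overline{\operatorname{conv}\{y_{2n}\mid n\ge m\}} .
$$

This set is nonempty and bounded, and every $\phi_m$ equals $1$ on it. Let $\zeta$ be a weak\* cluster point of $(\phi_m)$ in $X^{***}$. Then $\zeta=1$ on $\Theta$. The functional $\zeta|_X\in X^*$ vanishes at every $y_n$, and hence on $\Theta$. Thus $\xi=\zeta-\zeta|_X$ satisfies

$$
\xi\in X^\perp,\qquad \xi=1\ \text{ on }\Theta. \tag{13}
$$

Since $X\times\mathbb R$ is separable, there are sequences $(u_j,r_j)$ and $(w_j,s_j)$ in it such that

$$
\psi=\sup_j\,(\langle\cdot,u_j\rangle-r_j),\qquad W=\{\,x^*\mid\langle x^*,w_j\rangle\le s_j\ \text{ for all }j\,\}.
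$$

We apply Proposition 3.1 to

$$
\begin{aligned}
x_{2j-1,n}&=\varepsilon_j(u_j+y_{2n}), & t_{2j-1}&=\varepsilon_jr_j,\\
x_{2j,n}&=\varepsilon_jw_j, & t_{2j}&=\varepsilon_js_j,
\end{aligned}
$$

where the $\varepsilon_j>0$ are small enough for the required bounds. Here $\Theta_{2j-1}=\varepsilon_j(u_j+\Theta)$ and $\Theta_{2j}=\{\varepsilon_jw_j\}$.

The image of $x_{j,n}$ in $X/Y$ does not depend on $n$ and tends to $0$ as $j\to\infty$. So the image of $A$ is relatively compact, and $\mathbb R_+A\ne X$.

By (13), the value of $\xi$ at the first coordinate of a point $\sum_j\lambda_j(\theta_j,t_j)$ of $Q$ is $\sum_j\lambda_{2j-1}\varepsilon_j$. That coordinate can therefore belong to $X$ only if all the odd weights vanish. Hence $W_Q=W$.

We obtain two functions with $\partial(f+g)(0)=W$. By (6), $\partial h(0)$ consists of the $\eta\in X^{***}$ such that

$$
\eta|_X\in W\qquad\text{and}\qquad\psi(\eta|_X)+\langle\eta,\theta\rangle\le0\ \text{ for all }\theta\in\Theta. \tag{14}
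$$

If (14) holds, then $\eta|_X\in\operatorname{dom}\psi$. Conversely, if $x^*\in\operatorname{dom}\psi\subset W$, then (13) shows that $\eta=x^*-c\,\xi$ satisfies (14) for all large $c$. By Proposition 2.1, the sequential limiting set is $\operatorname{dom}\psi$. □

**Remark 4.8.** In every separable nonreflexive space, $P$ can thus be the open unit ball of $X^*$, or the range of the adjoint of any bounded operator defined on $X$. At the same time, $W$ can be any weak\* closed convex set containing it. Convex sets whose weak\* derived sets fail to be weak\* closed were constructed in all nonreflexive spaces by Ostrovskii [13] and Silber [15]. Those constructions concern arbitrary convex sets, whereas the sets here have to come from subdifferentials.

**Remark 4.9.** Any nonreflexive space $X$ contains a separable nonreflexive subspace $X_0$. Realize the pair $(\emptyset,X_0^*)$ there, and extend the two functions by $+\infty$. Restriction to $X_0$ preserves admissibility, so the extended functions have $S=P=\emptyset$ and $W=X^*$. In particular, reflexivity cannot be weakened in [8, Corollary 4.4], even if only weak\* convergence of sequences is required.
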